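\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\per}{\mathrm{per}}

\begin{document}

\title{A Polynomial-Time Approximation Scheme for Minimum Weight
Triangulation of Planar Point Sets in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We consider the problem of triangulating $n$ points in the Euclidean plane,
no three of them collinear, so that the total edge length is as small as
possible. The problem is NP-hard. A constant approximation factor was known
to be achievable in polynomial time, and a factor of $1+\eps$ in
quasi-polynomial time. We show that for every fixed $\eps>0$, a
triangulation within a factor of $1+\eps$ of the optimum can be constructed
deterministically in polynomial time. The exponent of the polynomial is
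$2^{(1/\eps)^{O(1)}}$.
\end{abstract}

\section{Introduction}

A \emph{minimum weight triangulation} of a planar point set is a
triangulation of the smallest total edge length. Mulzer and Rote \cite{MR}
proved that finding one is NP-hard, which settled a question from the list
of Garey and Johnson \cite{GJ}.

The approximability of the problem has been studied for decades. Plaisted
and Hong \cite{PH} obtained a factor of $O(\log n)$. Levcopoulos and
Krznaric \cite{LK} obtained a large constant factor with a variant of the
greedy triangulation, and Yousefi and Young \cite{YY} later showed that a
natural linear program has a constant integrality gap. Remy and Steger
\cite{RS} achieved a factor of $1+\eps$ in $n^{O(\log^8 n)}$ time for fixed
$\eps$. To our knowledge, the existence of a polynomial-time approximation
scheme has remained open.

Triangulations have also been studied in distributed models. Jansson,
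Levcopoulos, Lingas, and Polishchuk \cite{JLLP} construct a triangulation
on the congested clique bottom-up, without ever revoking an edge. They also
compute the Voronoi diagram of random points independently in the cells of a
grid. Their triangulation comes with no guarantee on its length. We ask
whether a construction that works bottom-up and cell by cell can be nearly
optimal on worst-case inputs. We show that it can, provided that a bounded
number of edges is guessed in each cell. Our algorithm is sequential, and we
claim no bound on the number of rounds in their model.

Formally, let $S$ be a set of $n$ points with rational coordinates. The
\emph{weight} $w(T)$ of a triangulation $T$ of $S$ is the sum of its edge
lengths. We always assume that $S$ is in \emph{general position}, by which
we mean only that no three points are collinear.

Our result is a deterministic algorithm that, for $0<\eps\le1$, finds a
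triangulation of such a set $S$ of weight at most $1+\eps$ times the
minimum, using $n^{2^{(1/\eps)^{O(1)}}}$ arithmetic operations
(Theorem~\ref{theo: main}).

The algorithm fixes triangles in order of increasing scale, and it has to
overcome two difficulties. First, an arbitrarily short edge can hide a point
that many long edges need, so the scales are not independent. We show in
Sections~\ref{sec: round} and~\ref{sec: stubs} that some nearly optimal
triangulation has, at every place and scale, a bounded number of long edges
that protect all the other long edges from short ones. These few edges can
be guessed. The guess at one scale \emph{replaces} the guesses inherited
from larger scales, so the guesses do not accumulate.
Second, nothing can be guessed near the border of a cell, or else the cells
would depend on each other. We show in Section~\ref{sec: extend} that
arbitrary short edges chosen there cost only a constant factor.
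Section~\ref{sec: alg} combines these two results.

Several ideas come from earlier work. Processing edges by length, and
comparing with a triangulation in which nearly parallel long edges end on
convex chains, go back to \cite{RS}. Shifted grids are due to Hochbaum and
Maass \cite{HM}, and their combination with dynamic programming over small
interfaces to Arora \cite{A}. Lemma~\ref{lem: ends} is an analogue of the
diamond property of Das and Joseph \cite{DJ}. Removing reflex angles by
short edges, as we do in Section~\ref{sec: extend}, is a central theme of
\cite{LK,PH}.

\section{Preliminaries}

We call the points of $S$ \emph{vertices}, and a segment between two
vertices an \emph{edge}. Two distinct edges \emph{cross} if their interiors
meet. A set of edges is \emph{plane} if no two of them cross. By a
\emph{triangle} we mean one that is spanned by three vertices and contains
no other vertex. Its \emph{size} is the length of its longest side. Two
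triangles whose sides do not cross are equal or have disjoint interiors. The
$O$-notation hides only absolute constants.

Fix a line that is parallel to no edge. A \emph{slot} is a ray parallel to
this line that has a vertex as its origin and starts into the interior of
$\conv(S)$. There are at most $2n$ slots. For every triangle, exactly one
slot starts at one of its corners and points into it. We say that the
triangle \emph{covers} this slot. In a triangulation, each slot is covered
exactly once.

We use two known results. The first is the existence of the
\emph{constrained Delaunay triangulation} (CDT).

\begin{fact}\cite{C,LL}\label{fact: cdt}
Every plane set $G$ extends to a triangulation in which the open circumdisk
of each triangle contains no vertex that is visible from the interior of the
triangle, where only the edges of $G$ block visibility.
\end{fact}

The second follows by adding the hull edges, trying all ways of connecting
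the components, and applying dynamic programming to each face.

\begin{fact}\cite{CGT,G,K}\label{fact: dp}
Let a plane graph on $N$ points have $h$ connected components, and let each
triangle have a cost. A triangulation of the points that contains the graph
and has the minimum total cost can be found in $N^{O(h)}$ operations.
\end{fact}

We also need two elementary observations. The first holds because an edge
entering the swept area would have to end in it. The second is obtained by
pulling the curve taut.

\begin{fact}\label{fact: rotate}
Let $G$ be plane. Suppose that the segment from a vertex $v$ to an interior
point $x$ of $e\in G$ meets no vertex and no edge of $G$ in between. Slide
$x$ along $e$ towards an endpoint $u$ until the segment first contains a
vertex $a\ne v$. Then $a\in\conv\{v,x,u\}$, and none of the swept segments
crosses an edge of $G$.
\end{fact}

\begin{fact}\label{fact: taut}
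Let $G$ be plane. Suppose that two vertices are joined by a polygonal curve
of length $\ell$ that never passes from one side of an edge of $G$ to the
other. Then they are joined, within the convex hull of the curve, by a path
of edges that do not cross $G$ and have total length at most $\ell$. The
length is less than $\ell$ if the curve bends at a point that is not a
vertex.
\end{fact}

\section{An Optimal Triangulation for Rounded Lengths}
\label{sec: round}

We shall compare our output with a triangulation that is optimal for rounded
edge lengths. The rounding makes it free to move an end of a long edge
slightly.

Put $m=\lceil500/\eps\rceil$, and let $\Theta$ consist of $2m$ equally
spaced unit vectors. An interval is \emph{admissible} if it has the form
$[i2^\nu,i'2^\nu]$ with integers $i,i',\nu$ and $0<i'-i\le m$. For an
interval $I$, let $g(I)$ be the infimum of the lengths of the admissible
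intervals containing $I$. Taking $\nu$ with
$(m-2)2^{\nu-1}<|I|\le(m-2)2^\nu$ shows that
$|I|\le g(I)\le(1+\frac4{m-2})|I|$. The \emph{rounded length} $c(ab)$ of a
segment $ab$ is the maximum over $\theta\in\Theta$ of $g(I_\theta)$, where
$I_\theta$ is the interval between $\theta\cdot a$ and $\theta\cdot b$. Thus
\[
0.99|ab|\le\cos\left(\tfrac{\pi}{2m}\right)|ab|\le c(ab)
\le\left(1+\tfrac4{m-2}\right)|ab|\le1.01|ab|.
\]
For fixed $z$, the function $a\mapsto c(za)$ is quasi-convex, i.e., its
sublevel sets are convex.

For the rest of the paper, $T^*$ is a triangulation of the minimum total
rounded length. Its weight is at most $1+5/m$ times the minimum weight. We
use the optimality of $T^*$ through the following exchange lemma. The ear
cutting in its proof is the standard one for edge-visible polygons (cf.
\cite{TA}).

\begin{lemma}\label{lem: exchange}
Let an edge $pq\notin T^*$ cross the edges $f_1,\dots,f_k$ of $T^*$. Suppose
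that for each side of the line $pq$, the set $V$ of their endpoints on that
side is a single vertex or admits a quasi-convex function $\rho$ such that\\
(i) $c(ab)\le\max\{\rho(a),\rho(b)\}$ for all $a,b\in V\cup\{p,q\}$, and\\
(ii) $\max\{\rho(p),\rho(q)\}\le\rho(v)\le c(f_l)$ whenever $v\in V$ is an
endpoint of $f_l$.\\
Then $c(pq)\ge c(f_i)$ for all $i$.
\end{lemma}

\begin{proof}
Remove $f_1,\dots,f_k$ and insert $pq$. This leaves a polygon on each side
of $pq$. Call its corners other than $p,q$ \emph{inner}; a vertex may occur
as several corners. The halves of the removed edges cut the polygon into
convex pieces, each with a side on $pq$.

We triangulate the polygon by repeatedly cutting off an inner corner $v$ of
the largest $\rho$. By quasi-convexity and (ii), we can choose $v$ to be an
extreme point of the remaining polygon, so its angle is less than
$180^\circ$. The union of the pieces at $v$ then has no reflex angle and is
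convex. Hence the edge between the two neighbors of $v$ lies in this union,
and what remains of the union is again a convex piece. By (i) and (ii), each
new diagonal has rounded length at most the $\rho$-value of the \emph{next}
corner to be cut off. So the diagonals cost at most the sum of $\rho$ over
the inner corners with the largest term omitted. The same is then true with
any other single term omitted.

Fix $i$. Consecutive edges along $pq$ share an endpoint. Going outwards from
$f_i$, each $f_l$ with $l\ne i$ therefore contributes exactly one new inner
corner. Omit the two corners of $f_i$. By (ii), the diagonals of both
polygons together cost at most $\sum_{l\ne i}c(f_l)$. The optimality of
$T^*$ now gives $c(pq)\ge c(f_i)$.
\qed
\end{proof}

Condition (i) holds in narrow cones. For $L>0$, let $h$ be the largest power
of two not exceeding $L/(4m)$. The \emph{$L$-lines} are the lines
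$\{x:\theta\cdot x=ih\}$ with $\theta\in\Theta$ and integer $i$. Note that
\begin{equation}\label{eq: grid}
\text{an admissible interval of length at least $L/4$ has its ends in }
h\mathbb Z.
\end{equation}
Given a direction $d$, call $\theta\in\Theta$ \emph{steep} if it is within
$45^\circ$ of $d$. Write $a\succeq z$ if
$\lfloor\theta\cdot a/h\rfloor\ge\lfloor\theta\cdot z/h\rfloor$ for all
steep $\theta$. A point $a$ is \emph{ahead of} $z$ if $a-z$ is within
$6^\circ$ of $d$, or if $|za|\le L/100$ and $a\succeq z$.

\begin{lemma}\label{lem: cone}
If $a$ and $b$ are ahead of $z$, then $c(ab)\le\max\{c(za),c(zb),0.6L\}$.
\end{lemma}

\begin{proof}
Say $\ell=|za|\ge|zb|$. If $\ell\le L/2$ then $|ab|\le0.51L$, and we are
done. So let $\ell>L/2$, and consider the projection of $ab$ on some
$\theta\in\Theta$.

If neither $\theta$ nor $-\theta$ is steep, the projection has length at
most $(\cos39^\circ+\sin6^\circ)\ell<0.9\ell$. Its $g$-value is then less
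than $c(za)$.

If $\theta$ is steep, let $y$ be the one of $a,b$ with the larger
projection. The projection of $zy$ has length at least
$\ell\cos51^\circ\ge L/4$. By (\ref{eq: grid}) and $a,b\succeq z$, every
admissible interval containing it also contains the projection of $ab$. The
case of $-\theta$ is the same.
\qed
\end{proof}

We can now show that short edges can cross the edges of $T^*$ only near
their ends. Put $\lambda=10^5m^2$.

\begin{lemma}\label{lem: ends}
If an edge $e$ crosses $f\in T^*$, then the crossing point is within
distance $\lambda|e|$ of an endpoint of $f$.
\end{lemma}

\begin{proof}
Suppose not. Measure lengths in units of $|e|$, and choose coordinates so
that the crossing point is the origin and $f$ lies on the $y$-axis. Let
$L=\lambda/4$. Choose $z_+=(0,y_+)$ and $z_-=(0,-y_-)$, with
$y_\pm\in[\lambda/4,\lambda/2]$, at distance more than $50$ from all
$L$-lines whose normals are within $70^\circ$ of the vertical. This is
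possible because $h\ge\lambda/(32m)$, so the excluded heights in each range
have measure at most $2m\cdot300(8m+2)<\lambda/4$.

Let $f'\in T^*$ cross $e$ and have an endpoint with $y\le-\lambda/4$.
Between the heights $-\lambda/4$ and $\lambda/2$, it stays on one side of
$f$. It meets $e$ at a point with $|x|,|y|\le1$. By linearity, $|x|\le4$ on
the part of $f'$ between $e$ and the height $\lambda/2$. The symmetric claim
holds with up and down exchanged.

Call an edge \emph{tall} if it has one endpoint with $y\ge y_+$ and one with
$y\le-y_-$. Among the edges of $T^*$ that cross $e$, ordered along $e$, let
$f_1,\dots,f_k$ be the maximal run of tall edges that contains $f$. Each of
them passes within distance $4$ of both $z_+$ and $z_-$. Let $p$ be the
third corner of the triangle preceding $f_1$, and $q$ that of the triangle
following $f_k$. Either $p$ is an endpoint of $e$, or it is joined to an
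endpoint of $f_1$ by an edge that crosses $e$ and is not tall. In both
cases, $p$ lies in the rectangle $|x|\le4$, $-y_-<y<y_+$. So does $q$.
It follows that $pq$ crosses exactly $f_1,\dots,f_k$.

With $d$ pointing up, $p$, $q$, and the upper ends of the $f_i$ are ahead of
$z_-$. By Lemma~\ref{lem: cone}, the function
\[
\rho(a)=\max\{c(z_-a),\ c(z_-p),\ c(z_-q),\ 0.6L\}
\]
satisfies condition (i) of Lemma~\ref{lem: exchange} for the upper side.

For (ii), let $X$ be the convex hull of $f_i$ and the disks of radius $4$
around $z_\pm$. It contains $z_-$, $p$, and $q$. If $\theta$ is within
$70^\circ$ of the vertical, then by (\ref{eq: grid}) and the choice of
$z_\pm$, an admissible interval containing the projection of $f_i$ contains
that of $X$. For the other $\theta$, the projection of $X$ has length at
most $|f_i|/2$. So every segment in $X$ has rounded length at most $c(f_i)$.
As also $0.6L\le c(f_i)$, (ii) holds.

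The lower side is symmetric. Thus $c(pq)\ge c(f)$, which contradicts
$|pq|\le\lambda+8$ and $|f|>2\lambda$.
\qed
\end{proof}

\section{Protecting Long Edges with Few Stubs}
\label{sec: stubs}

A \emph{stub} is an ordered pair $(u,v)$ of vertices, and $u$ is its
\emph{root}. An edge $e$ \emph{hits} this stub if it crosses $uv$ within
distance $\lambda|e|$ of $u$. An edge \emph{avoids} a set of stubs if it
hits none of them.

A set of stubs is \emph{$t$-sparse} if at most $\kappa$ of them are rooted
in any disk of radius $t$. Here $\kappa=m^{O(1)}$ is an integer determined
by the next proof. The set is \emph{$t$-proper} if in addition $uv\in T^*$
and $|uv|\ge t/4$ for each of its stubs $(u,v)$. Put $K_2=6000\lambda^2$.

\begin{lemma}\label{lem: stubs}
Let $r>0$ and $t=K_2r$. There is a $t$-proper set $\Omega(t)$ of stubs such
that an edge of length at most $r$ that avoids $\Omega(t)$ crosses no edge
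of $T^*$ longer than~$t$.
\end{lemma}

\begin{proof}
Put $a=2\lambda r$ and $b=3\lambda a$, so that $t=1000b$. Tile the plane
with squares of side $r$, and fix $360$ equally spaced directions. We choose
stubs for each square and each direction $d$. Take the center of the square
as the origin, and let $d$ point up. Let $F$ be the set of edges of $T^*$
that are longer than $t$, start within distance $a$ of the origin, and run
within $1^\circ$ of $d$. Suppose that an edge $e$ with $|e|\le r$ meets the
square and crosses an edge of $T^*$ longer than $t$. By
Lemma~\ref{lem: ends}, the latter edge belongs to $F$ for some $d$.

\smallskip\noindent\emph{Blocks.}
Order $F$ from left to right. Call the gap between two consecutive edges
\emph{dirty} if it contains a vertex at a height in $[b,t/2]$. The edge
between two such vertices in different gaps crosses an edge of $F$ at
distance at least $b-a>2\lambda a$ from its ends. By Lemma~\ref{lem: ends},
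the two vertices are more than $2a$ apart. So there are
$O((t/a)^2)=O(\lambda^2)$ dirty gaps. They split $F$ into \emph{blocks}.

Fix a block. Let $f_1,\dots,f_k$ be all edges of $T^*$ that meet the line
$y=t/4$ between the first edge $f_1$ and the last edge $f_k$ of the block.
As no gap in the block is dirty, each $f_i$ has its upper end above $t/2$
and its lower end below $b$. Hence it is within $2^\circ$ of the vertical.
Its lower end is not below $-b$, since otherwise the edge joining the lower
ends of $f_1$ and $f_k$ would cross it in violation of
Lemma~\ref{lem: ends}. Thus all lower ends are within distance $1.1b$ of the
origin.

Two consecutive edges $f_i,f_{i+1}$ are sides of a triangle of $T^*$, so
they share an end. List the lower ends in order, merging consecutive
repetitions, and call this list the \emph{chain}. Let $p,u,q$ be consecutive
on the chain, and let $uv_1,\dots,uv_l$ be the edges $f_i$ that belong to
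this occurrence of $u$. We call $u$ a \emph{dent} if the angles at $u$ of
the triangles $puv_1,v_1uv_2,\dots,v_luq$ sum to less than $180^\circ$. By
general position, this is the case whenever $p,v_1,\dots,v_l,q$ lie in a
closed half-plane whose boundary passes through $u$.

\smallskip\noindent\emph{There are few dents.}
Define $\succeq$ using $d$ and $L=t/4$. We claim that
\begin{equation}\label{eq: dent}
\text{no dent $u$ has both $p\succeq u$ and $q\succeq u$.}
\end{equation}
Otherwise $pq$ crosses exactly $uv_1,\dots,uv_l$, and
$p,q,v_1,\dots,v_l$ are ahead of $u$, because $2.2b\le L/100$.
Lemmata~\ref{lem: exchange} and~\ref{lem: cone} with
$\rho(x)=\max\{c(ux),0.6L\}$ then give $c(pq)\ge c(uv_1)$, which is false.

Only $O(m^2)$ of the $L$-lines with steep normals pass within distance $2b$
of the origin, and their slopes are in $[-1,1]$. The \emph{type} of a chain
vertex is the set of these lines that it lies on or above. Consider two of
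the lines, $\ell$ and $\ell'$. The vertices whose types contain $\ell$ but
not $\ell'$, and those whose types contain $\ell'$ but not $\ell$, lie in
opposite wedges. A segment from one wedge to the other has slope in
$[-1,1]$, whereas the $f_i$ are nearly vertical and do not cross. So all
chain vertices in the left wedge precede all those in the right wedge. Cut
the chain between the two groups. After $O(m^4)$ such cuts, the types within
each piece are totally ordered by inclusion.

Suppose that, within a piece, a run of vertices of one type has strictly
larger types on both sides. Then some line has the run below it and both
flanking vertices on or above it. The vertex of the run farthest from this
line is a dent, contrary to (\ref{eq: dent}). Hence the types along a piece
first grow and then shrink, so they change $O(m^2)$ times. By
(\ref{eq: dent}), every dent has a neighbor of a different type. Thus the
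block has $O(m^6)$ dents.

\smallskip\noindent\emph{The stubs.}
For each block, select $f_1$, $f_k$, and one edge $f_i$ at each dent. Put
the selected edges into $\Omega(t)$, rooted at their lower ends. A disk of
radius $t$ receives roots from $O(K_2^2)$ squares. So $\Omega(t)$ is
$t$-proper for a suitable $\kappa=O(K_2^2\lambda^2m^6)$.

Let $e$ be as above and cross an edge of the block. By
Lemma~\ref{lem: ends}, it suffices to show that $e$ crosses a selected edge.
Let $f_i,\dots,f_j$ be a maximal run of edges crossed by $e$. We may assume
that $1<i$ and $j<k$. The lower ends of the run lie on one side of the line
through $e$, and its upper ends on the other side.

The edge $e$ enters the triangle between $f_{i-1}$ and $f_i$ but does not
cross $f_{i-1}$. So it crosses the third side or ends at the corner opposite
to $f_i$. As $e$ stays below the height $t/2$, this corner is the lower end
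of $f_{i-1}$. It lies on the line through $e$ or on the side of the upper
ends. The same holds for the lower end of $f_{j+1}$. Hence the lower end of
the run that is farthest from the line is a dent, and $e$ crosses all of its
edges.
\qed
\end{proof}

Locally, the stubs of a proper set behave like whole edges.

\begin{lemma}\label{lem: walls}
Let $t=K_2r$, let $\Sigma$ be $t$-proper, and let $x$ be a point. Let $W_x$
consist of the at most $\kappa$ edges $uv$ with $(u,v)\in\Sigma$ and
$|xu|\le t/10$. An edge lying within distance $r$ of $x$ avoids $\Sigma$ if
and only if it crosses no edge of $W_x$.
\end{lemma}

\begin{proof}
A stub hit by such an edge is rooted within distance $(2\lambda+1)r\le t/10$
of $x$. Conversely, let the edge cross $uv\in W_x$. Since
$|xv|\ge t/4-t/10>t/10$, the endpoint given by Lemma~\ref{lem: ends} is $u$.
\qed
\end{proof}

\section{Extending an Arbitrary Set of Short Edges}
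\label{sec: extend}

Call a vertex \emph{$\sigma$-heavy} if it has an edge of $T^*$ longer than
$\sigma$. In this section we start from short edges that may disagree with
$T^*$ completely. We extend them by somewhat longer edges, so that the
vertices not yet surrounded by triangles can be charged to heavy ones. The
first lemma says that a corner of a large triangle in a CDT faces a wide
empty cone.

\begin{lemma}\label{lem: void}
Let $G$ be a plane set containing the hull edges, and let $v$ be a corner of
a triangle $\Delta$ of size more than $100H$ in a CDT of $G$. The edges of
$G$ at $v$ divide the directions into sectors. Suppose that the edges
bounding the sector of $\Delta$, if any, have length at most $H$. Then there
is a direction $d$ such that every ray from $v$ within $80^\circ$ of $d$
starts in this sector. Moreover, if such a ray first meets $S\cup G$ within
distance $H$, then it does so in the interior of an edge longer than~$H$.
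\end{lemma}

\begin{proof}
Let $d$ point to the center of the open circumdisk $O$ of $\Delta$. Some
side $vz$ of $\Delta$ is longer than $50H$. The directions in which the
chord of $O$ from $v$ is longer than $10H$ form an arc. This arc contains
the direction of $vz$ and all directions within $80^\circ$ of $d$. It lies
in the sector of $\Delta$, since a bounding edge in the arc would end in $O$
and its end would be visible from $\Delta$.

Let a ray in the arc first meet $S\cup G$ at a point $x$ with $|vx|\le H$.
If $x$ is a vertex, it lies in $O$ and is visible from the points of
$\Delta$ close to $v$. This is impossible. Suppose that $x$ lies on $e\in G$
with $|e|\le H$. If neither end of $e$ is in $O$, then $e$ contains a chord
that separates $v$ from $z$. So $e$ crosses $vz$, which is impossible. If an
end of $e$ is in $O$, then Fact~\ref{fact: rotate} yields a vertex in $O$
that is visible from the points of $\Delta$ close to $v$. This is again
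impossible.
\qed
\end{proof}

Put $\gamma=1000\cdot9^{36}$.

\begin{lemma}\label{lem: local}
Let $Z$ be a square of side at most $10\gamma^4\sigma$. Let $W$ consist of
at most $\kappa$ edges of $T^*$ longer than $\sigma$, and let $G$ consist of
edges of length at most $\sigma$, with $G\cup W$ plane. Then $G\cup W$
extends to a triangulation in which the number of vertices in $Z$ that are
corners of triangles of size more than $\gamma\sigma$ is $O(\kappa^2)$ times
the number of $\sigma$-heavy vertices within distance $5\sigma$ of $Z$.
\end{lemma}

\begin{proof}
Add the hull edges of length at most $\sigma$ to $G$ and the other hull
edges to $W$. Call the edges of $W$ \emph{walls}, and call the vertices that
are not $\sigma$-heavy \emph{light}. Put $H=\gamma\sigma/100$. By the
convexity of the hull, only $\kappa+O(1)$ walls come within distance $2H$ of
$Z$. Fix $36$ equally spaced directions, none of them parallel to an edge.

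A vertex $v$ is \emph{open} in a direction $d$ if every ray from $v$ within
$75^\circ$ of $d$ starts into the interior of $\conv(S)$, and first meets
$S\cup G\cup W$ either beyond distance $H$ or in the interior of a wall.
These rays form the \emph{cone} of $v$. Adding edges to $G$ never makes a
vertex open.

For each of the $36$ directions in turn, we add edges to $G$ so that
$G\cup W$ stays plane and only $O(\kappa^2)$ light vertices of $Z$ stay
open. Each direction multiplies the current bound $\sigma'\ge\sigma$ on the
edge lengths in $G$ by at most $9$. So these lengths never exceed $H/10$.

Let the current direction point up, and let $v\in Z$ be light and open. The
upward ray from $v$ starts in a triangle $va_vb_v$ of $T^*$, with $a_v$ on
the left and $b_v$ on the right. The edges $va_v$ and $vb_v$ cross no wall,
so they lie outside the cone. The angle between them is less than
$180^\circ$. Hence both are within $15^\circ$ of the horizontal.

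\smallskip\noindent\emph{Two sweeps.}
Process the light vertices of $Z$ from right to left, skipping those that
are not open at the moment. If $va_v$ crosses no edge of $G$, add it.
Otherwise let $e$ be the first edge that it crosses. Apply
Fact~\ref{fact: rotate} to $G\cup W$ and the end of $e$ above the line
$va_v$, and add the resulting edge $va$. As $v$ is open, the rotation stops
before it reaches the cone. Thus $va$ points to the left, lies on or above
the line $va_v$, and is within $15^\circ$ of the horizontal.

We claim that $x(a)\ge x(v)-2\sigma'$. This is clear if $e$ was present
before the sweep. Otherwise $e$ was added at a vertex to the right of $v$,
and by induction both its ends satisfy the bound. Then so does $a$. Hence
the new edges have length at most $3\sigma'$.

Next, do the symmetric sweep from left to right with the edges $vb_v$. It
adds edges of length at most $9\sigma'$. Each light vertex of $Z$ that is
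still open now has a left edge and a right edge in $G$, and the angle above
them is less than $180^\circ$.

\smallskip\noindent\emph{Upper hulls.}
Draw an axis-parallel grid of side $\sigma$ through no vertex, and the
vertical lines through the ends of the walls near $Z$. These walls cut each
vertical slab into convex \emph{regions}. Group the light vertices of $Z$ by
region and grid square. There are $O(\kappa^2)$ groups, and we treat them
one after another.

Let $v_1,\dots,v_k$, $k\ge3$, be the currently open vertices of a group from
left to right. Let $X$ be the set of vertices of the region that lie on the
segment $v_1v_k$ or vertically above it, within distance $H$ of $v_1$. They
are outside the cone of $v_1$, so $X$ has diameter at most $3\sigma$.

Let $\ell$ be a non-vertical line that supports $X$ from above. We claim
that no edge of $G$ goes strictly above $\ell$ from a point of
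$\ell\cap\conv(X)$. Indeed, follow such an edge. It crosses no wall, and it
cannot end in the $x$-range of $v_1v_k$, by the definition of $X$. So it
passes above $v_1$ or $v_k$ within the region. This is impossible, since
both are open.

By the claim, the edges of the upper hull of $X$ cross no edge of $G$. They
lie in the region, so they cross no wall either. Add them to $G$. By the
claim and the outcome of the sweeps, none of $v_2,\dots,v_{k-1}$ is on this
hull. These vertices therefore lie below the hull and are no longer open. At
most two open vertices remain in each group, as required.

\smallskip\noindent\emph{The triangulation.}
After all directions have been treated, take a CDT of $G\cup W$. A light
vertex is incident to no wall. If it is a corner of a triangle of size more
than $\gamma\sigma=100H$, then by Lemma~\ref{lem: void} it is open in one of
the $36$ directions. So $Z$ contains $O(\kappa^2)$ such light vertices.

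It remains to show that an open vertex $v$ has a heavy vertex within
distance $5\sigma$. Suppose not. By induction along any segment of length at
most $4\sigma$ from $v$, all triangles of $T^*$ met by the segment have size
at most $\sigma$. So the segment crosses no wall. If it lies in the cone, it
therefore stays in $\conv(S)$ and meets no other vertex. But the point at
distance $3\sigma$ on the axis of the cone lies in one of these triangles.
The corners of that triangle are in the cone and within distance $4\sigma$
of $v$, a contradiction.
\qed
\end{proof}

Given a plane set $G'$, call a vertex \emph{exposed} if some slot starting
at it is not covered by a triangle with all three sides in $G'$. Put
$K_1=60\gamma^4$.

\begin{lemma}\label{lem: extend}
There is an integer $\kappa'=O(\kappa^2)$, $\kappa'\ge\kappa$, with the
following property. Let $r=K_1s$ and $t=K_2r$, and let $\Sigma$ be
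$t$-proper. Every plane set of edges of length at most $3s$ that avoid
$\Sigma$ extends to a plane set $G'$ of edges of length at most $r$ that
avoid $\Sigma$, such that each exposed vertex can be charged to an $s$-heavy
vertex within distance $r$ and no vertex is charged more than $\kappa'$
times.
\end{lemma}

\begin{proof}
Put $\sigma_i=3\gamma^is$, so that $r=20\sigma_4$. Tile the plane with
squares of side $10\sigma_4$, and give them four colors so that squares of
one color are at least $10\sigma_4$ apart. For $i=1,\dots,4$, treat each
square $Z$ of color $i$, with center $x$, as follows. Apply
Lemma~\ref{lem: local} with $\sigma=\sigma_{i-1}$ to the walls $W_x$ and the
current edges that come within distance $\sigma_4$ of $Z$. Then add the
sides of the resulting triangles that have a corner in $Z$ and size at most
$\sigma_i$.

By Lemma~\ref{lem: walls}, the old edges used here do not cross $W_x$, and
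the new ones avoid $\Sigma$. The new edges lie within distance $\sigma_4$ of
$Z$, so the whole set stays plane. Charge the exposed vertices of $Z$ evenly
to the heavy vertices counted in Lemma~\ref{lem: local}. Each vertex is
charged from at most four squares.
\qed
\end{proof}

\section{A $(1+\eps)$-Approximation Algorithm for Minimum Weight
Triangulation}
\label{sec: alg}

The algorithm works on levels $0,\dots,J$. On level $j$, it covers slots by
triangles of size at most $s_j$ and pays a penalty for each slot that it
leaves uncovered. In each cell of a grid, it guesses stubs, lets level $j-1$
place smaller triangles that avoid them, and extends the result optimally.
We first describe the procedures and bound their running time. Then we
analyze the weight of the output.

Put $K=4000K_1K_2$, $k=m\kappa'K$, and $R=2^k$. In particular,
$R\ge10\kappa K$. Let $\Lambda$ be the longer side of the bounding box of
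$S$, and let $J$ be the least integer with $R^{J-1}\ge2mKn$. For an
\emph{offset} $\alpha\in\{0,\dots,k-1\}$, put
\[
s_j=\frac{2^{-\alpha}\Lambda}{mKn}R^j,\qquad r_j=K_1s_j,\qquad
t_j=K_2r_j,\qquad D_j=20Rs_j .
\]
Note that $s_J\ge2\Lambda$. For $1\le j\le J$, the \emph{grid of level $j$}
has half-open square cells of side $D_j$. It is translated by
$(\beta_js_j,\beta_js_j)$ for a \emph{shift} $\beta_j\in\{0,\dots,20R-1\}$.
The \emph{core} of a cell $C$ of level $j$ consists of its points at
distance at least $50s_j$ from its border. By $C^+$ we denote $C$ enlarged
by $3s_{j-1}$ on each side.

A vertex is \emph{$j$-cut} if it is within distance $s_j$ of a grid line of
level $j$. Such a vertex may get no help on level $j$, so it pays the
penalty of that level in advance. Formally, the \emph{penalties} are given
by $\pi_J(v)=Ks_J$ and
\[
\pi_{j-1}(v)=\begin{cases}\pi_j(v)&\text{if $v$ is $j$-cut,}\\
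Ks_{j-1}&\text{otherwise.}\end{cases}
\]
Let $\per(\Delta)$ be the perimeter of $\Delta$ rounded up to a multiple of
$s_0$. Let $A$ be a set of triangles with disjoint interiors. The
\emph{$j$-cost} under $A$ of a slot with origin $v$ is $\per(\Delta)$ if
some $\Delta\in A$ covers it, and $\pi_j(v)$ otherwise. We write $\Phi_j(A)$
for the total $j$-cost of all slots.

Let $\Sigma$ be $t_j$-sparse. A \emph{guess} for a cell $C$ of level $j$ is
a $t_{j-1}$-sparse set $\Sigma_C$ of stubs with two properties. It differs
from $\Sigma$ only in stubs rooted in the core of $C$, and every edge of
length at most $s_{j-1}$ that avoids $\Sigma_C$ also avoids $\Sigma$. In
particular, $\Sigma$ itself is a guess. All ties below are broken by fixed
orders.

\medskip\noindent
{\bf procedure} $Cover(j,\Sigma)$\\
{\em Input}: A level $j$ and a $t_j$-sparse set $\Sigma$ of stubs.\\
{\em Output}: A set $A_j(\Sigma)$ of triangles of size at most $s_j$, with
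disjoint interiors, whose sides avoid $\Sigma$.
\begin{enumerate}
\item If $j=0$, return the empty set.
\item For each cell $C$ of level $j$ that contains a vertex, and each guess
$\Sigma_C$, do the following.
\begin{enumerate}
\item Let $A$ be the set of triangles of $A_{j-1}(\Sigma_C)$ that meet
$C^+$, and let $E$ be the set of their sides.
\item Compute a minimum spanning forest $Y$ of the graph of those edges in
$C^+$ that have length at most $3s_{j-1}$, avoid $\Sigma_C$, and do not
cross $E$.
\item Call a triangle \emph{eligible} if it is not in $A$, lies in the
interior of $C$, has size at most $s_j$, and has sides that avoid $\Sigma$
and do not cross $E\cup Y$. The \emph{value} of a set $B$ of eligible
triangles with disjoint interiors is the $j$-cost under $A\cup B$ of the
slots with origins in $C$.
\item If $E\cup Y$ is plane and at most $R^5$ components of $(S,E\cup Y)$
meet $C$, find a set $B$ of the minimum value. Otherwise let $B=\emptyset$.
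\end{enumerate}
\item In each cell $C$, keep a pair $(\Sigma_C,B_C)$ of the minimum value.
\item Obtain $\Sigma'$ from $\Sigma$ by making the changes of all kept
guesses. Return $A_{j-1}(\Sigma')\cup\bigcup_CB_C$.
\end{enumerate}

\noindent
{\bf procedure} $LightTriangulation(S,\eps)$
\begin{enumerate}
\item For each choice of $\alpha,\beta_1,\dots,\beta_J$, call
$Cover(J,\emptyset)$.
\item Take the result with the least $\Phi_J$, and extend it arbitrarily to
a triangulation.
\end{enumerate}

\begin{lemma}\label{lem: time}
The procedure $Cover$ meets its output specification, and the procedure
$LightTriangulation$ can be implemented in $n^{R^{O(1)}}$ operations.
\end{lemma}

\begin{proof}
We first show by induction on $j$ that $Cover$ is local:
\begin{quote}
the triangles of $A_j(\Sigma)$ that meet a set $X$ depend only on the stubs
of $\Sigma$ rooted within distance $2D_j$ of $X$.
\end{quote}
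Since $2D_{j-1}=40s_j$, these triangles are determined by the stubs of
$\Sigma$ within distance $40s_j$ of $X$ and the choices made in the cells
that meet $X$. The choice in a cell depends only on the stubs within
distance $(\lambda+41)s_j$ of it. As
$\sqrt2D_j+(\lambda+41)s_j\le2D_j$, the claim follows.

In particular, $A_{j-1}(\Sigma')$ and $A_{j-1}(\Sigma_C)$ have the same
triangles meeting $C^+$. So the returned triangles have disjoint interiors,
and $\Phi_j(A_j(\Sigma))$ is the sum of the values kept in Step~3. Different
cores are at least $100s_j$ apart. Hence $\Sigma'$ is $t_{j-1}$-sparse, and
an edge of length at most $s_{j-1}$ that avoids $\Sigma'$ avoids $\Sigma$.
This proves the specification.

We implement the recursion by a table that is filled level by level. There
is an entry for each level $j$, each cell within distance $s_j$ of a vertex,
and each $t_j$-sparse set of stubs rooted within distance $2D_j$ of the
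cell. The entry stores the triangles of $A_j$ that meet the cell. An entry
or a guess is specified by $R^{O(1)}$ stubs, so there are $n^{R^{O(1)}}$ of
them. For Step~2(d), apply Fact~\ref{fact: dp} to the components that meet
$C$. An eligible triangle $\Delta$ whose slot has origin $v$ gets the
negative cost $\per(\Delta)-\pi_j(v)$, and all other triangles get cost
zero. Finally, there are $k(20R)^J\le R^{O(1)}n^2$ choices of the offset and
the shifts.
\qed
\end{proof}

\begin{lemma}\label{lem: connect}
If the guess $\Sigma_C$ is $t_{j-1}$-proper, then the test in Step~2(d)
succeeds.
\end{lemma}

\begin{proof}
Put $s=s_{j-1}$. Both arguments below take place in a disk of radius
$r_{j-1}$. By Lemma~\ref{lem: walls}, avoiding $\Sigma_C$ there means not
crossing a set $W$ of at most $\kappa$ edges. So Fact~\ref{fact: taut},
applied to $W$ and the nearby edges of $E$, produces paths in the graph of
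Step~2(b).

Suppose that $ab,a'b'\in Y$ cross at $x$, and let $ax$ be a shortest of the
four pieces. The curves $axa'$ and $axb'$ have length at most $|a'b'|$ and
bend at $x$. So $a'$ and $b'$ are connected by edges shorter than $a'b'$,
which contradicts $a'b'\in Y$. Thus $E\cup Y$ is plane.

A component that meets $C$ has a vertex within distance $s$ of $C$. Cover
this neighborhood of $C$ by $O(R^4)$ squares of side $s/2$, and cut each
square by the lines through the edges of its set $W$. This gives
$O(\kappa^2R^4)\le R^5$ convex faces. Let $p$ and $q$ be vertices of the
neighborhood in one face, and let $e_1,\dots,e_l$ be the edges of $E$ that
cross $pq$, in order. An end of $e_i$ is joined to an end of $e_{i+1}$ by a
curve of length at most $3s$ along $e_i$, $pq$, and $e_{i+1}$. This curve
lies in $C^+$. There are similar curves from $p$ to $e_1$ and from $e_l$ to
$q$; if $l=0$, we use $pq$ itself. By Fact~\ref{fact: taut}, $p$ and $q$ are
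in one component.
\qed
\end{proof}

We turn to the weight. Define $\hat\pi_j$ in the same way as $\pi_j$, but
with the distance $2s_i$ instead of $s_i$ in the definition of an $i$-cut
vertex. Then $\pi_j(v)\le\hat\pi_j(u)$ whenever $|uv|\le s_j$. We use three
quantities, none of which depends on any stubs.
\begin{itemize}
\item $P_j$ is the sum of $\per(\Delta)$ over the triangles of $T^*$ whose
size is in $(2t_{j-1},s_j]$.
\item $Q_j$ is the sum of $\pi_j(v)$ over the triangles of $T^*$ of size
more than $s_j$, where $v$ is the origin of the slot of the triangle.
\item $M_j$ is the sum of $8\kappa'\hat\pi_j(u)$ over the $s_{j-1}$-heavy
vertices $u$ within distance $53s_j$ of a grid line of level $j$.
\end{itemize}

\begin{lemma}\label{lem: step}
For $j\ge1$ and each $t_j$-proper $\Sigma$, there is a $t_{j-1}$-proper
$\Sigma^*$ with
\[
\Phi_j(A_j(\Sigma))\le\Phi_{j-1}(A_{j-1}(\Sigma^*))+P_j+Q_j+M_j .
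\]
\end{lemma}

\begin{proof}
Write $s,r,t$ for $s_{j-1},r_{j-1},t_{j-1}$, and fix a cell $C$. Its
\emph{box} consists of its points at distance at least $51s_j$ from its
border. A vertex of $C$ is \emph{deep} if it is at distance at least $52s_j$
from the border. We exhibit a guess $\Sigma_C^*$ and a set $B^*$ of small
value.

\smallskip\noindent\emph{The guess.}
Link two stubs of $\Sigma$ if their roots are at most $4t$ apart. Since
$\Sigma$ is $t_j$-sparse and $4\kappa t\le t_j$, each linked cluster has at
most $\kappa$ stubs. Remove from $\Sigma$ all clusters that have a root
within distance $4t$ of the box. Then add the stubs of $\Omega(t)$ that are
rooted within distance $t$ of the box or of a removed root. Call the result
$\Sigma_C^*$.

All changes are within distance $(4\kappa+5)t\le s_j$ of the box, hence in
the core. An added root and a retained root are more than $3t$ apart, so
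$\Sigma_C^*$ is $t$-proper. Let an edge $e$ with $|e|\le r$ avoid
$\Sigma_C^*$. Since $(2\lambda+1)r\le t$, Lemma~\ref{lem: stubs} has two
consequences.
\begin{itemize}
\item[(a)] If $e$ meets the box, it crosses no edge of $T^*$ longer than
$t$.
\item[(b)] The edge $e$ avoids $\Sigma$. Indeed, the edge of a removed stub
has length at least $t_j/4>t$. If $e$ hit that stub, it would also hit a
stub of $\Omega(t)$ rooted within distance $t$ of the removed root.
\end{itemize}
Thus $\Sigma_C^*$ is a guess, and it passes the test of Step~2(d) by
Lemma~\ref{lem: connect}. Let $A,E,Y$ be the sets computed for it. Let $G'$
be the extension of $E\cup Y$ given by Lemma~\ref{lem: extend} for
$\Sigma_C^*$.

\smallskip\noindent\emph{The triangles.}
Call a triangle of $T^*$ \emph{large} if its size exceeds $2t$, and let $U$
be the union of the other triangles of $T^*$. An edge of $G'$ that meets the
box crosses no side of a large triangle. Indeed, by (a) it could only cross
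a side of length at most $t$, and then the other two sides are longer than
$t$. So the edge would have to reach the opposite corner, which is more than
$t$ away.

Let $T'$ be a CDT of the hull edges, the sides of the large triangles, and
the edges of $G'$ that meet the box. We claim that each triangle of $T'$ in
$U$ has size at most $1000t$. Otherwise, apply Lemma~\ref{lem: void} with
$H=10t$ at one of its corners. A constraining edge that is first reached
from inside $U$ has length at most $2t$. So the lemma applies, and up to
distance $10t$ its cone stays in $U$ and contains no other vertex. But the
point at distance $6t$ on the axis of the cone lies in a triangle of $T^*$
of size at most $2t$, whose corners are in the cone. This is a
contradiction.

Let $B^*$ consist of the following triangles, except for those in $A$:
\begin{itemize}
\item the triangles in the interior of $C$ with all sides in $G'$;
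\item the triangles of $T'$ of size at most $s_j$ that have a deep corner.
\end{itemize}
Those of the second kind lie in the box, so their sides do not cross $G'$.
Hence the triangles of $A\cup B^*$ have disjoint interiors. Sides of the
first kind avoid $\Sigma$ by (b). Sides of the second kind avoid $\Sigma$
because the edges of the stubs in $\Sigma$ are sides of large triangles, and
so belong to $T'$. Thus all triangles of $B^*$ are eligible.

\smallskip\noindent\emph{The value.}
Consider a slot with origin $v\in C$. We compare its $j$-cost under
$A\cup B^*$ with its $(j-1)$-cost under $A$. If $A$ covers the slot, the two
are equal. Otherwise the old cost is $\pi_{j-1}(v)\ge Ks=4000t$, and the new
cost is at most $\pi_j(v)$. There are four cases.
\begin{enumerate}
\item If $v$ is $j$-cut, then $\pi_j(v)=\pi_{j-1}(v)$ and there is no
increase.
\item If $v$ is deep and the slot starts into $U$, then $B^*$ covers it by a
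triangle of size at most $1000t$. There is no increase.
\item If $v$ is deep and the slot starts into a large triangle $\Delta$,
then $\Delta\in B^*$ unless the size of $\Delta$ exceeds $s_j$. The new cost
is at most the term of $\Delta$ in $P_j$ or $Q_j$.
\item Let $v$ be neither $j$-cut nor deep. If $v$ is not exposed, then $B^*$
covers the slot by a triangle of size at most $r$, and there is no increase.
Otherwise, $v$ is charged to an $s$-heavy vertex $u$ with $|uv|\le r$. The
new cost is at most $\hat\pi_j(u)$, and $u$ is within distance $53s_j$ of a
grid line.
\end{enumerate}
A vertex is the origin of at most two slots, and it is charged from at most
four cells. So the increases in the last case sum to at most $M_j$ over all
cells.

Obtain $\Sigma^*$ from $\Sigma$ by making the changes of all the sets
$\Sigma_C^*$. It is $t$-proper, since the cores are far apart. By locality,
the old costs sum to $\Phi_{j-1}(A_{j-1}(\Sigma^*))$. In each cell, the
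procedure keeps a pair whose value is at most that of $(\Sigma_C^*,B^*)$.
The lemma follows.
\qed
\end{proof}

The empty set of stubs is proper, so $J$ applications of
Lemma~\ref{lem: step} give
\[
\Phi_J(A_J(\emptyset))\le\Phi_0(\emptyset)+\sum_{j=1}^J(P_j+Q_j+M_j).
\]
Let $w^*=w(T^*)$, and let $w_0$ be the perimeter of $\conv(S)$. The
perimeters of the triangles of any triangulation $T$ sum to $2w(T)-w_0$. The
ranges $(2t_{j-1},s_j]$ are disjoint, so
$\sum_jP_j\le2w^*-w_0+2ns_0$.

To bound the other terms, fix $\alpha$ and choose the shifts independently
and uniformly at random. A given point is within distance $\mu s_j$ of a
grid line of level $j$ with probability at most $(2\mu+1)/(10R)$. For
$\mu=2$ this is $1/(2R)$, and hence
\[
\mathrm E[\pi_j(v)]\le\mathrm E[\hat\pi_j(v)]
\le\sum_{i\ge0}Ks_jR^i(2R)^{-i}=2Ks_j .
\]
Let $N(x)$ be the number of edges of $T^*$ longer than $x$. At most $2N(x)$
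triangles of $T^*$ have size more than $x$, and at most $2N(x)$ vertices are
$x$-heavy. Also, $\hat\pi_j$ depends only on the shifts above level $j$.
Therefore $\mathrm E[\Phi_0(\emptyset)]\le4nKs_0$,
$\mathrm E[Q_j]\le4Ks_jN(s_j)$, and
\[
\mathrm E[M_j]\le2N(s_{j-1})\cdot\frac{11}R\cdot8\kappa'\cdot2Ks_j
=352\kappa'Ks_{j-1}N(s_{j-1}).
\]

Now choose $\alpha$ uniformly at random as well. As $\alpha$ and $j$ vary,
the numbers $s_j$ are distinct terms of a geometric sequence with ratio $2$.
Those smaller than the length of an edge $f$ sum to at most $2|f|$. Thus
$\mathrm E[\sum_js_jN(s_j)]\le2w^*/k$. Since $nKs_0\le\Lambda/m\le w^*/m$
and $k=m\kappa'K$, some choice of the offset and the shifts satisfies
\[
\Phi_J(A_J(\emptyset))\le2w^*-w_0+\frac{6w^*}m+356\kappa'K\cdot\frac{2w^*}k
=2w^*-w_0+\frac{718w^*}m .
\]

The penalty $Ks_J$ exceeds the perimeter of every triangle. So the output
$T$ of $LightTriangulation$ satisfies $2w(T)-w_0\le\Phi_J(A_J(\emptyset))$
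for this choice. It follows that $w(T)\le(1+359/m)w^*$. Since
$(1+359/m)(1+5/m)\le1+\eps$ and $R=2^{m^{O(1)}}$, we arrive at our main
result.

\begin{theorem}\label{theo: main}
Consider a set $S$ of $n$ points in the Euclidean plane, no three of them
collinear, and let $0<\eps\le1$. A triangulation of $S$ whose weight is at
most $1+\eps$ times the minimum can be computed deterministically by the
procedure $LightTriangulation(S,\eps)$ in $n^{2^{(1/\eps)^{O(1)}}}$
arithmetic operations.
\end{theorem}

All costs are integer multiples of $s_0$, and all geometric tests have
bounded algebraic degree. For rational coordinates and fixed $\eps$, the
running time is therefore also polynomial in the number of input bits.

\section{Concluding Remarks}

We have shown that minimum weight triangulation admits a polynomial-time
approximation scheme for point sets without collinear triples. The
dependence on $\eps$ makes the scheme purely theoretical, and it would be
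interesting to know whether time $f(\eps)n^{O(1)}$ is possible.

Our proofs use general position. The assumption cannot be removed simply by
perturbing the input, because a perturbation of collinear points changes the
set of triangulations.

Finally, the procedure $Cover$ has $O(\log n)$ levels for fixed $\eps$, and
the table entries of one level are independent of each other. However, a
single entry on a high level may involve most of the points. Whether a
nearly optimal triangulation of $n^2$ points can be constructed in a
polylogarithmic number of rounds on the congested $n$-clique of \cite{JLLP}
remains open.

\end{document}
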